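\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{When frequency heterogeneity of any size cannot hinder synchronization:\\ exact criteria for constant Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textbf{Abstract.}
The curvature contribution function uses pairs of Laplacian eigenvalues to predict, to second order, whether mismatched frequencies favor synchronization. We ask when such a prediction holds for mismatches of every size on every undirected network. We answer within the linear constant-Jacobian model in which the function was defined. Stability of all networks with weights of either sign, spectrum in a given interval, and frequency ratio up to a given bound is equivalent to a one-parameter family of linear matrix inequalities of the size of one oscillator. Frequency heterogeneity never destabilizes two-dimensional oscillators, whatever their coupling matrix. For the standard $x$-coupled Chua circuit it never raises the threshold, and it lowers it unless a Fiedler mode is left unmixed. In contrast, if the stability interval has two oscillatory ends, then, apart from an algebraic exception, two frequencies suffice to destabilize some unweighted graph. For coupling of rank one, two Laplacian modes decide the question, and we determine the exact frequency ratio that all networks tolerate. For general coupling, the number of modes needed can grow linearly with the dimension of the oscillator, and no faster.
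\end{abstract}

\maketitle

\section{Introduction}

The master stability function \cite{PC} reduces the synchronization of identical oscillators to a test on each Laplacian eigenvalue. Differences between the oscillators couple the Laplacian modes, and the reduction is lost. It is then natural to ask which statements about stability remain true for all networks.

Three lines of work bear on this problem. (i) Expansions in the mismatches \cite{SBN,AA} describe nearly identical oscillators. (ii) Experiments on Chua circuits showed that unequal frequencies can induce synchronization \cite{SZM}. Recent theory relates such gains to nonconvexity and non-Hermitian Jacobians \cite{MZM}, and extends the master stability function to heterogeneous networks, exactly so under a simultaneous triangularization condition \cite{BMM}. (iii) Nazerian, Panahi and Sorrentino \cite{NPS} treated the Jacobians as constant and wrote the second-order shift of the critical eigenvalue as a sum over pairs of Laplacian eigenvalues. If the resulting Curvature Contribution Function (CCF) is negative, the second-order effect is favorable on every network. This does not say how large the mismatches may be, and higher orders involve three or more eigenvalues at once.

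In this paper we ask: for which oscillators is frequency heterogeneity of \emph{any} size harmless on \emph{every} undirected network, and are pairs of modes enough to tell? We work throughout in the constant-Jacobian model of Ref.~\cite{NPS}. Theorem~\ref{th:lmi} gives a condition that is sufficient for all such networks, and necessary when weights of both signs are allowed. Theorem~\ref{th:planar} shows that two-dimensional oscillators always satisfy it. Theorem~\ref{th:two} shows that a stability interval with two oscillatory ends fails, apart from an algebraic exception, through a resonance that the CCF does not probe. Pairs are enough for coupling of rank one (Theorem~\ref{th:phase}), and the gain for Chua circuits persists at all sizes of the mismatches (Theorem~\ref{th:chua}). For general coupling, no fixed number of modes is enough (Theorem~\ref{th:many}).

Our tools come from robust control. Separating Nyquist curves by a line is a known way to obtain sufficient conditions for heterogeneous networks \cite{V,LV,JK}, and it also underlies the off-axis circle criterion \cite{CN}. The sufficiency half of Theorem~\ref{th:phase} and the proof of Theorem~\ref{th:chua} use this idea. A phase condition is known to be necessary for robustness under complex congruences \cite[Theorem 12]{Ringh}. The converse in Theorem~\ref{th:phase} is a counterpart with real matrices and actual graphs. Nonsymmetric multipliers appear in Ref.~\cite{GOH}, and the duality argument in Theorem~\ref{th:lmi} follows the pattern of exactness proofs for $(D,G)$-scaling \cite{MSF,MIF}.

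\section{Results}

\subsection{Frequency Mismatches and Mode Systems}

We start from $N$ oscillators of dimension $m$,
\begin{equation}
\dot{\bm x}_j=d_j\Big[\bm F(\bm x_j)-\sigma\sum_k L_{jk}\bm H(\bm x_k)\Big].
\end{equation}
Here $\sigma>0$, $L$ is real and symmetric, and $L\one=0$. The weights $-L_{jk}$, $j\ne k$, may have either sign unless we say otherwise. The frequencies $d_j$ are positive, and $\max d_j/\min d_j$ is their \emph{spread}. A common factor in the $d_j$ only rescales time, so we do not fix their mean.

Let $D=\diag(d_j)$, and let the columns of $V$ be an orthonormal basis of $\one^\perp$. With the Jacobians replaced by constant real matrices $F$ and $H$, the transverse stability matrix of Ref.~\cite{NPS} is
\begin{equation}\label{eq:M}
\begin{gathered}
M(T,\Gamma)=(T^{-1}\otimes I)\,M_0,\quad M_0=I\otimes F-\Gamma\otimes H,\\
T=(V^\top DV)^{-1},\qquad \Gamma=\sigma V^\top LV .
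\end{gathered}
\end{equation}
The eigenvalues of $\Gamma$ are the \emph{eigencouplings}. The ratio $\cond T$ of the extreme eigenvalues of $T$ is at most the spread. We call a matrix \emph{Hurwitz} if all its eigenvalues have negative real part, and \emph{unstable} if one has positive real part. We write $\He X=(X+X^*)/2$ and $A_\zeta=F-\zeta H$.

An interval $\mathcal I\subset(0,\infty)$ is \emph{stable} if $A_\zeta$ is Hurwitz for all $\zeta\in\mathcal I$. This is the condition for identical oscillators. The interval is \emph{$R$-safe} if $M$ is Hurwitz for every network with eigencouplings in $\mathcal I$ and all frequencies of spread at most $R$. It is \emph{safe} if it is $R$-safe for all $R\geq1$.

An \emph{$n$-mode system} is any pair $(T,\Gamma)$ of real symmetric $n\times n$ matrices with $T\succ0$. Our first step is to turn mode systems into networks.

\begin{lemma}\label{le:net}
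Let $(T,\Gamma)$ be an $n$-mode system.

(i) If the spectrum of $\Gamma$ lies in $[a,b]$, $a>0$, then $M(T,\Gamma)$ is a direct summand of the stability matrix of a network with $2n$ nodes, eigencouplings in $[a,b]$, and spread $\cond T$. The weights are positive if $b/a<1+2/n$.

(ii) Suppose that $n=2$, that $M(T,\Gamma)$ is unstable, and that the spectrum of $\Gamma$ lies in an open interval $\mathcal I\subset(0,\infty)$. Then some unweighted graph, with eigencouplings in $\mathcal I$ and two frequencies of ratio $\cond T$, is unstable.
\end{lemma}

\begin{proof}
After an orthogonal change of basis, $T=\diag(\tau_j)$. Take $n$ groups of nodes, of even sizes $N_j$ and frequencies $1/\tau_j$. Let $u_j$ equal $N_j^{-1/2}$ on half of group $j$, $-N_j^{-1/2}$ on the other half, and zero elsewhere. The matrix $Y=[u_1,\dots,u_n]$ has orthonormal columns in $\one^\perp$, and $DY=YT^{-1}$. Hence $M(T,\Gamma)$ is a summand whenever $\sigma LY=Y\Gamma$.

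For (i), take $N_j=2$ and
\[
\sigma L=a(I-\one\one^\top/N)+Y(\Gamma-aI)Y^\top .
\]
The weights of $\sigma L$ are $a/(2n)+(\Gamma_{jj}-a)/2$ inside a group and $a/(2n)\pm\Gamma_{jk}/2$ between groups. The claim follows because $|\Gamma_{jk}|\le(b-a)/2$ for $j\neq k$.

For (ii), let $\mu_1\le\mu_2$ be the eigenvalues of $\Gamma$. Let $P_j$ be the orthogonal projector onto the zero-sum vectors supported on group $j$, and let $P_0=I-\one\one^\top/N-P_1-P_2$. Put
\[
\bar L=\mu_2P_0+\Gamma_{11}P_1+\Gamma_{22}P_2+\Gamma_{12}(u_1u_2^\top+u_2u_1^\top).
\]
Then $\bar LY=Y\Gamma$, and the spectrum of $\bar L$ on $\one^\perp$ lies in $[\mu_1,\mu_2]$. Set $x_1=\mu_2N_2/N$ and $x_2=\mu_2N_1/N$. The weights are $(\Gamma_{jj}-x_j)/N_j$ inside group $j$ and $(\sqrt{x_1x_2}\pm\Gamma_{12})/\sqrt{N_1N_2}$ between groups. They are positive for $x_j=\Gamma_{jj}-\mu_1/2$, since $\Gamma\succ(\mu_1/2)I$. These two numbers sum to $\mu_2$, so a nearby rational value of $N_1/N$ also gives positive weights.

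Now let $N\to\infty$ with $N_1/N$ fixed. Take $\sigma=O(1/N)$ to be the largest weight, and draw each edge independently with probability equal to its weight divided by $\sigma$. The matrix Bernstein inequality \cite{Tropp} states that independent, centered, symmetric $N\times N$ matrices $X_e$ with $\|X_e\|\le2$ and $\|\sum\mathbb EX_e^2\|\le2N$ satisfy
\[
\mathbb P\big(\|{\textstyle\sum} X_e\|\ge t\big)\le 2N\exp[-t^2/(4N+4t/3)].
\]
Applied to the centered edge Laplacians, it gives $\|\sigma L-\bar L\|\to0$ in probability. The stability matrix for $\bar L$ is an orthogonal sum of copies of four blocks that do not depend on $N$. Its resolvent is therefore bounded, uniformly in $N$, on a small circle around the unstable eigenvalue. For large $N$, with high probability, an eigenvalue remains inside that circle and the eigencouplings remain in $\mathcal I$.
\end{proof}

It follows that a stable interval $\mathcal I$ is $R$-safe if and only if
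\begin{equation}\label{eq:cross}
\det(iT\otimes I-M_0)\ne0
\end{equation}
for all mode systems with $\cond T\le R$ and the spectrum of $\Gamma$ in $\mathcal I$. Indeed, if \eqref{eq:cross} fails, Lemma~\ref{le:net}(i) gives a network with eigenvalue $i$. Conversely, suppose that $M(T,\Gamma)$ is not Hurwitz. Deform $T$ linearly to $I$, which does not increase $\cond T$. The final matrix $M_0$ is Hurwitz, so zero is never an eigenvalue along the path. Hence an eigenvalue $i\omega$ with $\omega>0$ occurs at some $T'$, and \eqref{eq:cross} fails for $\omega T'$.

\subsection{An Exact Criterion for Mismatches of Any Size}

The next result removes the network from the problem. Only the pair of extreme eigencouplings remains.

\begin{theorem}\label{th:lmi}
Let $[a,b]$ be stable, and allow weights of either sign.

(i) The interval is $R$-safe if and only if, for every $\omega>0$, there are a complex $m\times m$ matrix $Z$ and a Hermitian matrix $S$ with
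\begin{equation}\label{eq:lmiR}
\He(ZA_\zeta)\prec S\prec t\He(iZ)
\end{equation}
for $\zeta\in\{a,b\}$ and $t\in\{\omega,R\omega\}$. If it is not $R$-safe, this is witnessed by at most $2m$ modes, hence by at most $4m$ nodes. The witness has positive weights if $b/a<1+1/m$.

(ii) There is $\mu>0$ such that $\re\lambda\le-\mu|\lambda|$ for all eigenvalues $\lambda$ of $M$, all networks with eigencouplings in $[a,b]$, and all frequencies, if and only if one complex matrix $Z$ satisfies
\begin{equation}\label{eq:lmi}
\He(ZA_a)\prec0,\quad\He(ZA_b)\prec0,\quad\He(iZ)\succeq0 .
\end{equation}
In that case $[a,b]$ is safe.
\end{theorem}

Necessity rests on the fact that every dual solution of these inequalities comes from a mode system.

\begin{lemma}\label{le:dual}
Let $G_a,G_b,K\succeq0$ be complex $m\times m$ matrices with $G=G_a+G_b\ne0$ and
\begin{equation}\label{eq:dual}
A_aG_a+A_bG_b=iK .
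\end{equation}
Then \eqref{eq:cross} fails for some real symmetric $T\succeq0$ and $aI\preceq\Gamma\preceq bI$ of size at most $2m$. If $t_1G\preceq K\preceq t_2G$, then $t_1I\preceq T\preceq t_2I$.
\end{lemma}

\begin{proof}
Write $G=XX^*$, with $X$ of full column rank. Since $0\preceq G_b\preceq G$, we have $G_b=X\Theta X^*$ with $0\preceq\Theta\preceq I$. By \eqref{eq:dual}, $K$ vanishes on $\ker G$. Thus $K=X\hat TX^*$, where $\hat T$ is Hermitian and has the stated bounds. Put $\hat\Gamma=aI+(b-a)\Theta$. Canceling $X^*$ in \eqref{eq:dual} gives
\[
FX-HX\hat\Gamma=iX\hat T .
\]
The stacked columns of $X$ therefore form a null vector of the matrix in \eqref{eq:cross} for the Hermitian pair $(\hat T^\top,\hat\Gamma^\top)$. Replace each of these two matrices $B$ by its real form
$\left(\begin{smallmatrix}\re B&-\im B\\ \im B&\re B\end{smallmatrix}\right)$.
One fixed unitary transforms the real form into $B\oplus\bar B$, so the bounds and the singularity are preserved.
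\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lmi}]
For any $\lambda$ and $Z$,
\begin{multline}\label{eq:he}
\He[(I\otimes Z)(\lambda T\otimes I-M_0)]\\
=T\otimes\He(\lambda Z)-\He[(I\otimes Z)M_0].
\end{multline}
If this matrix is positive definite, $\lambda$ is not an eigenvalue of $M$.

(i) Suppose that \eqref{eq:lmiR} is feasible and that the spectrum of $T$ lies in $[\omega,R\omega]$. The inequalities are affine in $\zeta$ and $t$, so they also hold at intermediate values. Diagonalizing $T$ gives $T\otimes\He(iZ)\succ I\otimes S$. Diagonalizing $\Gamma$, separately, gives $\He[(I\otimes Z)M_0]\prec I\otimes S$. By \eqref{eq:he}, condition \eqref{eq:cross} holds.

Conversely, fix $\omega$ and put $t_1=\omega$, $t_2=R\omega$. Consider the pairs
\begin{align*}
X_1&=A_aG_a+A_bG_b-it_1K_1-it_2K_2,\\
X_2&=G_a+G_b-K_1-K_2,
\end{align*}
where $G_a,G_b,K_1,K_2\succeq0$ have total trace one. They form a compact convex set. The real-linear functionals on such pairs are $\re\tr(ZX_1)-\tr(SX_2)$, and \eqref{eq:lmiR} says exactly that this functional is negative on the set. If \eqref{eq:lmiR} is infeasible, the set therefore contains $(0,0)$. Now apply Lemma~\ref{le:dual} with $K=t_1K_1+t_2K_2$, and then Lemma~\ref{le:net}(i).

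(ii) Given \eqref{eq:lmi}, replace $Z$ by $Z-i\xi I$ with small $\xi>0$. All three inequalities become strict. Then \eqref{eq:he} is positive definite for $\lambda$ in a fixed sector around the positive imaginary axis. In particular \eqref{eq:cross} holds, so the interval is safe. The eigenvalues lie in the left half-plane and avoid the sector and its conjugate, which gives $\mu$.

If \eqref{eq:lmi} is infeasible, the compact convex set
\[
\{A_aG_a+A_bG_b:\ G_a,G_b\succeq0,\ \tr(G_a+G_b)=1\}
\]
cannot be strictly separated from the closed cone $\{iK:K\succeq0\}$. The two sets meet, and Lemma~\ref{le:dual} gives $T\succeq0$ and $\Gamma$ for which $M_0^{-1}(T\otimes I)$ has the eigenvalue $-i$. This matrix is the limit of $M(T+\xi I,\Gamma)^{-1}$ as $\xi\downarrow0$. So an eigenvalue of $M(T+\xi I,\Gamma)$ tends to $i$. By Lemma~\ref{le:net}(i), no $\mu$ exists.
\end{proof}

A Hermitian solution of \eqref{eq:lmi} is a common quadratic Lyapunov function for $A_a$ and $A_b$. A stable interval need not have one, even for $m=2$ \cite{SN}. In that dimension, however, a complex solution always exists.

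\begin{theorem}\label{th:planar}
If $m=2$, every stable interval is safe, for any $F$ and $H$.
\end{theorem}

\begin{proof}
It suffices to solve \eqref{eq:lmi} on each compact subinterval $[a,b]$. Solvability is unchanged by a real change of basis, and by multiplying $A_a$ and $A_b$ by separate positive numbers. Rescale them to matrices $B_0,B_1$ of trace $-2$. All their convex combinations are Hurwitz, and so have positive determinant.

Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. A matrix of trace $-2$ has the form $B=-I+\nu J+Q$, with $Q$ symmetric and traceless, and $\det B=1+\nu^2+\det Q$. For real $t$, put
\[
Z=(1-i|t|)(I+tJ).
\]
Then $\He(iZ)=|t|I+itJ\succeq0$, and
\begin{gather*}
\He(ZB)=-(1+t\nu)I+(I+tJ)Q-i|t|(\nu-t)J,\\
\det\He(ZB)=(1+t^2)\big[\det B-(\nu-t)^2\big].
\end{gather*}
If the bracket is positive, then $1+2t\nu>0$, because $\det Q\le0$. The trace of $\He(ZB)$ is then negative, so $\He(ZB)\prec0$. We therefore need one $t$ with
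\begin{equation}\label{eq:t}
(\nu_j-t)^2<\det B_j,\qquad j=0,1 .
\end{equation}

If $B_1-B_0$ has real eigenvalues, choose a basis in which it is triangular with an arbitrarily small off-diagonal entry. Then $|\nu_1-\nu_0|$ is arbitrarily small while the determinants are unchanged, and $t=\nu_0$ satisfies \eqref{eq:t}.

Otherwise, choose a basis in which the traceless matrix $B_1-B_0$ is a multiple of $J$, so that $Q_0=Q_1=Q$. Let $t$ be the point nearest to zero on the segment between $\nu_0$ and $\nu_1$. Then $B_*=-I+tJ+Q$ is a convex combination of $B_0$ and $B_1$, and
\[
\det B_j-(\nu_j-t)^2=\det B_*+2t(\nu_j-t)>0.\qedhere
\]
\end{proof}

\subsection{Resonance Between the Two Transitions}

We call an end $a$ of a stable interval $(a,b)$ \emph{oscillatory} if $A_a$ has a simple eigenvalue $i\omega_a$ with $\omega_a>0$. Let $\Pi_a$ be its spectral projector, and use the same notation at $b$. For $\zeta\in(a,b)$ and $\Omega>0$, consider two modes that already run at different frequencies,
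\begin{equation}\label{eq:pair}
\Gamma=\begin{pmatrix}a&0\\0&\zeta\end{pmatrix},\quad
T=\begin{pmatrix}1&\epsilon\sqrt r\\ \epsilon\sqrt r&r\end{pmatrix},\quad r=\frac{\Omega}{\omega_a}.
\end{equation}
Eliminating the second mode, the eigenvalue of $M$ near $i\omega_a$ solves
\[
\det[\lambda I-A_a-\epsilon^2r\lambda^2(r\lambda I-A_\zeta)^{-1}]=0.
\]
Since $i\omega_a$ is simple, $\re\lambda=\epsilon^2U(\zeta,\Omega)+O(\epsilon^4)$, where
\begin{equation}\label{eq:U}
U(\zeta,\Omega)=-\omega_a\Omega\,\re\tr\big[\Pi_a(i\Omega I-A_\zeta)^{-1}\big].
\end{equation}
The CCF of Ref.~\cite{NPS} is the slice $U(\zeta,\omega_a)$. Large mismatches reach the other values of $\Omega$, and in particular $\Omega\approx\omega_b$.

\begin{theorem}\label{th:two}
Let $(a,b)$ be a bounded stable interval with two oscillatory ends, and suppose that $\rho=\tr(\Pi_a\Pi_b)\notin[0,\infty)$. For every $R>\max(\omega_a/\omega_b,\omega_b/\omega_a)$, some unweighted graph with eigencouplings in $(a,b)$ is unstable for two frequencies of ratio less than $R$.
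\end{theorem}

\begin{proof}
The assumption on $\rho$ gives a real $\kappa$ with $\re[\rho/(1+i\kappa)]<0$. For $\zeta$ just below $b$, the eigenvalue of $A_\zeta$ near $i\omega_b$ is $-\xi+i\omega'$, with $\xi>0$ and $\xi\to0$ as $\zeta\to b$. Its projector tends to $\Pi_b$, and the rest of the resolvent stays bounded near $i\omega_b$. Choosing $\Omega=\omega'+\kappa\xi$ gives
\[
\xi\,U(\zeta,\Omega)\to-\omega_a\omega_b\re\frac{\rho}{1+i\kappa}>0 .
\]
Fix $\zeta$ close to $b$, and then a small $\epsilon\neq0$. The system \eqref{eq:pair} is unstable and has $\cond T<R$. It stays unstable when the entry $a$ of $\Gamma$ is raised slightly, and Lemma~\ref{le:net}(ii) applies.
\end{proof}

The exception requires $\im\rho=0$. For $m\ge3$ this is a proper algebraic condition on the relative position of $A_a$ and $A_b$. Indeed, separate real changes of basis bring the projectors to $\frac12(e_1+ie_2)(e_1-ie_2)^\top$ and $\frac12(e_1+ie_3)(e_1+e_2-ie_3)^\top$, for which $\rho=(1+i)/4$. For $m=2$, two oscillatory ends cannot occur, since $\tr A_\zeta$ would vanish identically.

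\subsection{Coupling Through a Single Variable}

We now take $H$ of rank one. The characteristic polynomial of $A_\zeta$ is then affine in $\zeta$, say $\chi_\zeta=p+\zeta q$. Let $(a,b)$ be stable. We allow $b=\infty$, with $\chi_\infty=q$. For every $t>0$, the polynomial $\chi_a+t\chi_b$ is a positive multiple of some $\chi_\zeta$ with $\zeta\in(a,b)$. Hence $\chi_a$ and $\chi_b$ have no common imaginary root, and
\begin{equation}
\vartheta(\omega)=\arg\big[\chi_a(i\omega)\overline{\chi_b(i\omega)}\big]\in(-\pi,\pi)
\end{equation}
is defined at every $\omega>0$ where the product is nonzero.

\begin{theorem}\label{th:phase}
For $H$ of rank one, a stable interval $(a,b)$ is $R$-safe if and only if
\begin{equation}\label{eq:phase}
|\vartheta(\omega_1)-\vartheta(\omega_2)|\le\pi
\end{equation}
whenever both values are defined and $R^{-1}\le\omega_1/\omega_2\le R$. If \eqref{eq:phase} fails, there are an unstable two-mode system and an unstable unweighted graph with two frequencies, both with eigencouplings in $(a,b)$ and frequency ratio at most $R$.
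\end{theorem}

\begin{proof}
Take $T=\diag(\tau_j)$. The matrix determinant lemma gives
\begin{equation}\label{eq:det}
\det(\lambda T\otimes I-M_0)=\det[p(\lambda T)+\Gamma q(\lambda T)].
\end{equation}
Put $C=(bI-\Gamma)^{-1}(\Gamma-aI)$, or $C=\Gamma-aI$ if $b=\infty$. This is a bijection from symmetric matrices with spectrum in $(a,b)$ onto positive definite matrices. The determinant \eqref{eq:det} vanishes exactly when $\chi_a(\lambda T)+C\chi_b(\lambda T)$ is singular.

Assume \eqref{eq:phase}, and suppose that $\cond T\le R$ and that $x\ne0$ is a null vector at $\lambda=i$. Then $y=\chi_b(iT)x$ is nonzero, as there is no common imaginary root. Multiplying by $y^*$,
\[
\sum_j|x_j|^2\chi_a(i\tau_j)\overline{\chi_b(i\tau_j)}=-y^*Cy<0 .
\]
The arguments of the nonzero terms lie in a closed subinterval of $(-\pi,\pi)$ of length at most $\pi$. The corresponding sector is a convex cone without negative numbers, a contradiction. So \eqref{eq:cross} holds.

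Conversely, suppose that $\vartheta(\omega_1)-\vartheta(\omega_2)>\pi$. Take $T=\diag(\omega_1,\omega_2)$, and $\lambda$ close to $i$ with $\re\lambda>0$. The numbers $g_j=\chi_a(\lambda\omega_j)/\chi_b(\lambda\omega_j)$ still have principal arguments that differ by more than $\pi$. Thus
\[
g_1=h_1(k_1+i),\qquad g_2=h_2(k_2-i),
\]
with $h_j>0$, $k_j=\cot|\arg g_j|$ and $k_1+k_2<0$. Set
\[
C_{jj}=h_j(t-k_j),\qquad C_{12}=C_{21}=\sqrt{h_1h_2(1+t^2)} .
\]
Then $\diag(g_1,g_2)+C$ is singular. Also $\det C=h_1h_2[k_1k_2-1-t(k_1+k_2)]$, so $C\succ0$ for large $t$. The resulting two-mode system has the eigenvalue $\lambda$, and Lemma~\ref{le:net}(ii) applies.
\end{proof}

The CCF is local information about the same phase.

\begin{proposition}\label{pr:ccf}
Let $H$ have rank one, let the end $a$ of a stable interval $(a,b)$ be oscillatory, and let $\chi_b(i\omega_a)\ne0$. Then $U(\zeta,\omega_a)$ is nondecreasing in $\zeta\in(a,b)$, and its limit at $b$ is $\omega_a^2\lim_{\omega\to\omega_a}\vartheta'(\omega)$.
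\end{proposition}

\begin{proof}
Put $g=\chi_a/\chi_\zeta$. For $r=1$, the matrix $T$ in \eqref{eq:pair} has eigenvalues $1\pm\epsilon$. Near $i\omega_a$, the determinant \eqref{eq:det} then vanishes when $g(\lambda+\epsilon\lambda)+g(\lambda-\epsilon\lambda)=0$. Write $q(s)/\chi_a(s)=r_0/(s-i\omega_a)+r_1+\cdots$, where $r_0\ne0$ because $\chi_\zeta(i\omega_a)\ne0$. Expanding in $\epsilon$, and using $1/g=1+(\zeta-a)q/\chi_a$, we find
\begin{equation}\label{eq:curv}
\begin{split}
U(\zeta,\omega_a)&=\frac{\omega_a^2}{2}\re\frac{g''(i\omega_a)}{g'(i\omega_a)}\\
&=-\omega_a^2\re\Big[\frac{r_1}{r_0}+\frac1{r_0(\zeta-a)}\Big].
\end{split}
\end{equation}
As $\zeta$ increases from $a$, the critical root of $\chi_\zeta$ moves with velocity $-r_0$. Hence $\re r_0\ge0$, which gives monotonicity. Finally, $\frac12\re(g''/g')$ at $i\omega_a$ is the limit of $\frac{d}{d\omega}\arg g(i\omega)$ at $\omega_a$. Let $\zeta\to b$.
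\end{proof}

By \eqref{eq:curv}, the CCF is a positive multiple of the geometric curvature of the plane curve $\omega\mapsto g(i\omega)$ at the origin. Safety depends on the whole curve.

As an example, fix any $R_*>1$ and $0<a<b$. Let $A_a$ and $A_b$ be the companion matrices of
\begin{equation}\label{eq:ex}
\begin{aligned}
\chi_a&=(s^2+1)(s+R_*),\\
\chi_b&=(s^2+4R_*^2)(s+1).
\end{aligned}
\end{equation}
They determine $F$ and a rank-one $H$. For $0<\theta<1$, the cubic $(1-\theta)\chi_a+\theta\chi_b$ has positive coefficients and second Hurwitz determinant $\theta(1-\theta)(R_*-1)(4R_*^2-1)>0$. So $(a,b)$ is stable. Its phase is $\pi-\psi$ on $(1,2R_*)$ and $-\psi$ outside, where
\[
\psi(\omega)=\arctan\frac{(R_*-1)\omega}{R_*+\omega^2}.
\]
The function $\psi$ increases up to $\sqrt{R_*}$, decreases afterwards, and is invariant under $\omega\mapsto R_*/\omega$.

Since $\psi'(1)>0$, Proposition~\ref{pr:ccf} shows that the CCF of the lower transition is negative on all of $(a,b)$. Exchanging the ends reverses the sign of $\vartheta$, and $\psi'(2R_*)<0$ gives the same conclusion for the upper transition.

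Condition \eqref{eq:phase} fails exactly when $\psi(\omega_1)>\psi(\omega_2)$, with $\omega_2$ inside and $\omega_1$ outside $(1,2R_*)$. This means $\omega_1<1$ and $R_*/\omega_1<\omega_2<2R_*$. The ratios $\omega_2/\omega_1$ of such pairs have infimum $R_*$, which is not attained. Thus \emph{both CCFs are negative throughout, yet the interval is $R$-safe if and only if $R\le R_*$}. A negative CCF therefore guarantees no fixed range of mismatches, already in dimension three.

\subsection{Chua Circuits}

For $x$-coupled Chua circuits, the matrices used in Ref.~\cite{NPS} are
\begin{equation}\label{eq:chua}
F=\begin{pmatrix}-\alpha&\eta&0\\1&-1&1\\0&-\beta&0\end{pmatrix},\qquad H=\diag(1,0,0),
\end{equation}
with $\alpha=2.8$, $\eta=10$ and $\beta=1/0.056$. We assume only that $\alpha\ge0$, that $z^2-(\eta+1)z+\beta$ has roots $z_+>z_->0$, and that $a=z_+-1-\alpha>0$. The values above give $a\approx5.22$. This is the threshold of the matrices \eqref{eq:chua}, which differs from the master stability threshold $6.00$ quoted in Ref.~\cite{NPS}.

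Here $q=s^2+s+\beta$ and $\chi_\zeta=(s+\alpha+\zeta)q-\eta s$. For $\zeta>0$, the Routh--Hurwitz condition is $z^2-(\eta+1)z+\beta>0$ with $z=1+\alpha+\zeta$. So $(a,\infty)$ is stable, and
\[
\chi_a=(s^2+\omega_a^2)(s+z_+),\qquad\omega_a^2=(z_+-1)z_- .
\]
Define
\begin{equation}
v(\omega)=\re\Big[(1-i\kappa)\frac{\chi_a(i\omega)}{q(i\omega)}\Big],\quad
\kappa=\frac{z_-(2z_+-1)}{\omega_a(z_+-z_-)} .
\end{equation}
Multiplying out gives $v(\omega)=\omega(\omega_a^2-\omega^2)f(\omega)/|q(i\omega)|^2$, with
\[
f(\omega)=\frac{z_+\beta}{\omega}-(z_+-1)\omega+\kappa(\beta-z_+-\omega^2).
\]
Since $\kappa>0$ and $z_+>1$, the function $f$ is strictly decreasing on $(0,\infty)$. Using $\beta=z_+z_-$, we see that $f(\omega_a)=0$. Hence $v\ge0$ on $(0,\infty)$, with equality only at $\omega_a$.

For a connected network with nonnegative weights, let $\gamma_1$ be the smallest positive eigenvalue of $L$. Its eigenvectors are the Fiedler vectors. The \emph{threshold} $\sigma_c$ is the infimum of those $\sigma_0>0$ such that $M$ is Hurwitz for all $\sigma>\sigma_0$. Identical circuits have $\sigma_c=a/\gamma_1$.

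\begin{theorem}\label{th:chua}
For the matrices \eqref{eq:chua}, under the assumptions above, $M$ is Hurwitz whenever $\Gamma\succ0$ and
\begin{equation}\label{eq:ground}
\Gamma+v(\omega T)\succ aI\quad\text{for all }\omega>0 .
\end{equation}
In particular, $\sigma_c\le a/\gamma_1$ for every connected undirected network with nonnegative weights and all positive frequencies. Equality holds if and only if some Fiedler vector $u$ satisfies $Du\in\operatorname{span}(u,\one)$.
\end{theorem}

\begin{proof}
If $i\omega$ is an eigenvalue with $\omega>0$, then \eqref{eq:det} gives $y\ne0$ with
\[
[(\chi_a/q)(i\omega T)+\Gamma-aI]\,y=0.
\]
Multiply by $(1-i\kappa)y^*$ and take the real part. The result is $y^*[v(\omega T)+\Gamma-aI]y=0$, which \eqref{eq:ground} excludes. Since $v\ge0$, this verifies \eqref{eq:cross} for $\Gamma\succ aI$, so $(a,\infty)$ is safe.

For general $\Gamma\succ0$, condition \eqref{eq:ground} persists along the path $\Gamma+tI$, $t\ge0$. No eigenvalue is zero on this path, because $\chi_\zeta(0)>0$ for $\zeta>0$. So no eigenvalue meets the imaginary axis. As $M$ is Hurwitz for large $t$, it is Hurwitz at $t=0$.

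Now set $\sigma=a/\gamma_1$. Both $\Gamma-aI$ and $v(\omega T)$ are positive semidefinite, and the kernel of the latter is zero or an eigenspace of $T$. Thus \eqref{eq:ground} holds unless $V^\top u$ is an eigenvector of $T$ for some Fiedler vector $u$, that is, unless $Du\in\operatorname{span}(u,\one)$. If \eqref{eq:ground} holds, continuity gives $\sigma_c<a/\gamma_1$. In the exceptional case, a positive multiple of $A_a$ is a summand of $M$, so $\sigma_c=a/\gamma_1$.
\end{proof}

If $N\ge3$ and $\gamma_1$ is simple, the exceptional frequencies lie in a proper subspace. Otherwise $\operatorname{span}(u,\one)$ would contain two coordinate vectors, which forces $N=2$. On such a network, almost every choice of frequencies strictly lowers the threshold, however large the spread.

Condition \eqref{eq:ground} also explains the gain. To remain critical, a perturbation must be both a lowest Laplacian mode and an eigenvector of $T$, and mode mixing prevents this. The tilt $\kappa$ is essential. Since $\re(\chi_\zeta/q)(i\sqrt\beta)=\alpha+\zeta-\eta$, the usual passivity argument, with $\kappa=0$, requires $\zeta\ge7.2$ at the standard parameters.

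\subsection{The Number of Modes for General Coupling}

Theorem~\ref{th:lmi} shows that $2m$ modes always suffice to detect a loss of stability. This bound is optimal within a factor of four.

\begin{theorem}\label{th:many}
Let $k\ge2$, $R>1$ and $0<a<b$. There are real $F,H$ of size $m=2k$ with the following properties. Every system of fewer than $k$ modes with eigencouplings in $[a,b]$ is Hurwitz, whatever $T$ is. Some network of $2k$ nodes, with eigencouplings in $[a,b]$ and spread at most $R$, is unstable. Its weights are positive if $b/a<1+2/k$.
\end{theorem}

\begin{proof}
Let $W$ be a $k\times k$ diagonal matrix with distinct entries in $[1,R]$, and let $P=\one\one^\top/k$. For small $\xi>0$, let $A_a$ and $A_b$ be the real forms of
\[
(\xi+i)W-P\quad\text{and}\quad(\xi+i)W-(I-P).
\]
Put $\Theta=(\Gamma-aI)/(b-a)$. Up to conjugation, the eigenvalues of an $n$-mode system are the $\lambda$ for which
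\begin{multline}\label{eq:X}
\lambda XT=(\xi+i)WX\\ -PX(I-\Theta)-(I-P)X\Theta
\end{multline}
has a nonzero $k\times n$ solution $X$. The choice $X=I$, $T=W$, $\Theta=P$ gives $\lambda=\xi+i$. Lemma~\ref{le:net}(i) then gives the unstable network.

Suppose that, along a sequence $\xi\to0$, some system with a fixed $n<k$ is not Hurwitz. The system $T=I$, $\Theta=I/2$ is Hurwitz for small $\xi$. Interpolating between the two, we obtain solutions of \eqref{eq:X} with $\lambda=i\omega$, $\omega$ real, and $\tr X^*X=1$. Pass to a subsequence along which $X$ and $\Theta$ converge. Multiplying \eqref{eq:X} by $X^*$ and taking the real part of the trace gives, in the Frobenius norm,
\[
\|PX(I-\Theta)^{1/2}\|^2+\|(I-P)X\Theta^{1/2}\|^2\le R\xi .
\]
So the last two terms of \eqref{eq:X} tend to zero, and $PX=X\Theta$ in the limit.

Let $G$ be the limit of $XX^*$. Then $PG=X\Theta X^*$ is Hermitian. By \eqref{eq:X}, $WG$ is the limit of the Hermitian matrices $\omega XTX^*$. Hence $G$ commutes with both $P$ and $W$. It is therefore diagonal with equal entries, so $G=I/k$. This contradicts $\operatorname{rank}G\le n<k$.
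\end{proof}

\section{Conclusions}

We have determined, in the constant-Jacobian model, when frequency mismatches of a given spread preserve stability on all undirected networks with real weights and eigencouplings in a given interval. The test involves only matrices of the size of one oscillator.

Does a negative CCF mean that large heterogeneity is harmless? For the Chua matrices it does, and Theorem~\ref{th:chua} extends the second-order gain of Ref.~\cite{NPS} to every spread. In dimension two, heterogeneity is always harmless. In dimension three, example \eqref{eq:ex} has negative CCFs and tolerates only a spread that can be set arbitrarily close to one. Theorem~\ref{th:two} also shows that the two transitions cannot be studied separately once the spread exceeds the ratio of their critical frequencies.

These results differ from Refs.~\cite{SBN,AA,NPS} in that they need no smallness of the mismatches. They differ from Refs.~\cite{SZM,MZM} in covering every assignment of frequencies rather than favorable or random ones. Two limitations remain. First, when $H$ has rank at least two and the interval is wide, the necessity part of Theorem~\ref{th:lmi} may use negative weights. We have not decided whether positive weights give the same criterion there. Second, the theorems concern the matrix \eqref{eq:M}. They do not control fluctuating Jacobians or the nonlinear synchronization error, and they do not distinguish synchronized motion from the amplitude death that strong detuning can cause \cite{AEK}.

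\end{document}
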